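\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}

\title[Two Truncations Certify the Optimal Adversarial Risk]{Two Truncations Certify the Optimal Adversarial Risk in Multiclass Classification}
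\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The optimal adversarial risk $R^*$ of a $K$-class problem is given by a multimarginal optimal transport (MOT) problem whose size is exponential in $K$. In practice it is replaced by lower bounds $R_2\le R_3\le\cdots$, where $R_L$ ignores interactions among more than $L$ classes, and the truncation is judged harmless when consecutive bounds agree. We determine when this inference is valid. For every distribution, norm, budget and number of classes,
\[
R_3\le R^*\le 3R_3-2R_2,
\]
and the constants are optimal. In particular, $R_2=R_3$ forces $R_2=R^*$. For finite data, an explicit classifier meets the upper bound, and the equality $R_2=R^*$ can be tested in polynomial time. No such rule exists at any higher level: the sequence can stay at $R_3$ for arbitrarily long and then increase, and deciding whether $R_L=R^*$ is coNP-complete for every fixed $L\ge3$. Finally, for a family of high-dimensional Gaussian mixtures, we find the sharp budget below which pairwise truncation is exact.
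\end{abstract}

\maketitle

\section{Introduction}

Adversarial training \cite{MMS18} seeks a classifier that remains accurate when each input may be moved by a distance $\eps$, the \emph{adversarial budget}. The smallest risk $R^*$ that any classifier can achieve against this adversary tells us which budgets are realistic for a data set, and how far a trained model is from optimal. For two classes, $R^*$ is given by an optimal transport problem \cite{BCM19,PJ21}. For $K$ classes it is given by a \emph{multimarginal optimal transport} (MOT) problem \cite{GJK23}, which for finite data is a fractional covering problem on a hypergraph \cite{FMS18,Dai23}. With $n$ points per class, this problem can have more than $n^K$ variables.

Garc\'ia Trillos, Jacobs, Kim and Werenski \cite{GJKW24} and Dai et al.\ \cite{Dai23} avoid this cost by \emph{truncation}. They keep only the interactions among at most $L$ classes, which gives lower bounds
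\[
0=R_1\le R_2\le R_3\le\dots\le R_K=R^*.
\]
The case for stopping early is empirical. On ten-class samples from MNIST and CIFAR-10, the authors of \cite{GJKW24} find that $R_2$ and $R_3$ almost coincide until the risk reaches about $0.3$, and they take this as evidence that the omitted orders matter little. On these data sets they compare with $R^*$ directly only after reducing to four classes. Their error estimate \cite[Proposition 3.1]{GJKW24} cannot settle the question, because it involves an optimizer of the untruncated problem. The concern is real: Penka \cite{Pen25} gives data sets on which truncation underestimates the risk substantially. The first open problem in \cite{GJKW24} is accordingly to quantify the truncation error and to choose the truncation level, with Gaussian mixtures suggested as a test case.

In this paper we show that the error is controlled, sharply and without assumptions on the data, by the two numbers $R_2$ and $R_3$. Agreement of two consecutive relaxations does not normally say anything about later ones, and here too it fails from level three onward. We construct a ten-class data set with $R_3=R_4=0.5625$ and $R^*=0.6$, and we prove that exactness at level three or higher has no efficient test unless $\mathrm{P}=\mathrm{NP}$. Level two is the exception. The reason is that the pairwise problem has half-integral solutions, and a half-integral solution that respects all triples respects interactions of every order.

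The closest earlier certificate is the Caro--Wei upper bound of \cite{Dai23}. It bounds the risk of the best \emph{deterministic} classifier, which can exceed $R^*$ by $\frac12-\frac1K$ even when no three points interact \cite{ZZYH26}. It therefore need not detect that a truncation is exact. Our main tools are classical: half-integrality and threshold rounding for the vertex packing relaxation \cite{Bal65,NT75}, and the decomposition of Nemhauser and Trotter \cite{NT75} in the canonical form of Picard and Queyranne \cite{PQ77}. A related rounding is used in \cite{ZZYH26} to compare deterministic and randomized classifiers. To our knowledge, the comparison between truncation levels that we derive from these tools is new.

\subsection{Our contributions}
\begin{itemize}[leftmargin=1.6em]
\item We prove that $R^*-R_L\le 6\left(\frac1L-\frac1K\right)(R_3-R_2)$ for all $L\ge3$ and all Borel distributions. This is the best possible rule for choosing $L$ from $R_2$ and $R_3$. For finite data we also round a solution at level three to a classifier with risk at most $3R_3-2R_2$ (Theorem \ref{thm:main}).

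\item We show that the pairwise problem identifies a subset of the data, the \emph{core}, outside of which higher order interactions can be dropped with no error. Pairwise truncation is exact if and only if no three points of the core interact (Theorem \ref{thm:core}).

\item We determine all the patterns in which the sequence $(R_L)$ can stall (Corollary \ref{cor:patterns}). For $\ell^2$ and $\ell^\infty$ attacks, deciding whether $R_L=R^*$ takes polynomial time for $L=2$ and is coNP-complete for each $L\ge3$ (Theorem \ref{thm:complexity}).

\item For nearly orthogonal classes, including spiked Gaussian mixtures, we locate the transition at which pairwise truncation stops being exact (Theorem \ref{thm:orth} and Corollary \ref{cor:gauss}). It can be exact even when a positive fraction of all $K$-tuples interact.
\end{itemize}

\subsection{Outline}
Section \ref{sec:prelim} introduces the truncated problems and their duals. Section \ref{sec:main} states the results for arbitrary data, and section \ref{sec:orth} treats nearly orthogonal classes. Section \ref{sec:conclusion} lists open questions. The proofs are in the Appendix.

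\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts and notation}
The feature space is $\X=(\R^d,\|\cdot\|)$ with an arbitrary norm, the labels are $\Y=\{1,\dots,K\}$ with $K\ge3$, and $\eps>0$. The data distribution $\mu$ is a Borel probability measure on $\X\times\Y$, and $\mu_i:=\mu(\cdot\times\{i\})$. We write $\|\nu\|$ for the total mass of a positive measure $\nu$. The radius of a smallest closed ball containing $x_1,\dots,x_k$ is denoted by $\rad(x_1,\dots,x_k)$. For the Euclidean norm,
\begin{equation}\label{eq:variance}
\rad(x_1,\dots,x_k)^2\ \ge\ \min_{c\in\X}\frac1k\sum_i\|x_i-c\|^2\ =\ \frac1{k^2}\sum_{i<j}\|x_i-x_j\|^2,
\end{equation}
with equality when all pairwise distances are equal.

\subsection{Adversarial training and the truncated MOT problem}
A classifier is a Borel map $f=(f_1,\dots,f_K)$ from $\X$ to the probability simplex. Its adversarial risk is
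\[
R(f):=\sup\Big\{\sum_{i\in\Y}\int(1-f_i)\,d\widetilde\mu_i\ :\ W_\infty(\mu_i,\widetilde\mu_i)\le\eps\text{ for all }i\Big\},
\]
and $R^*:=\inf_fR(f)$. For $1\le L\le K$ define
\begin{equation}\label{eq:MOT}
V_L(\mu,\eps):=\inf\Big\{\sum_{A}\|\pi_A\|\ :\ \sum_{A\ni i}(\mathcal P_i)_\#\pi_A=\mu_i\text{ for all }i\in\Y\Big\}.
\end{equation}
Here $A$ ranges over the nonempty subsets of $\Y$ of size at most $L$, each $\pi_A$ is a positive measure on $\X^A$ concentrated on $\{\rad\le\eps\}$, and $\mathcal P_i$ is the projection to coordinate $i$. Set
\[
R_L(\mu,\eps):=\|\mu\|-V_L(\mu,\eps).
\]
These definitions make sense for any finite positive measure, and we omit the arguments when they are clear. The equivalence theorem of \cite{GJK23}, in the form recalled in \cite[Section 2.3]{GJKW24}, states that $R^*=R_K$.

\subsection{Finite data and potentials}
Suppose that $\mu$ has finite support $Z\subset\X\times\Y$. Following \cite{GJKW24}, a nonempty set $e\subseteq Z$ is a \emph{valid interaction} if its labels are distinct and its features lie in a closed ball of radius $\eps$. Let $\I_L$ be the family of valid interactions of size at most $L$. Every nonempty subset of a valid interaction is valid. Writing $g(e):=\sum_{z\in e}g(z)$ and $\ip\mu g:=\sum_z\mu(z)g(z)$, linear programming duality gives
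\begin{equation}\label{eq:LP}
V_L=\min\Big\{\sum_{e\in\I_L}w(e):\ w\ge0,\ \sum_{e\ni z}w(e)=\mu(z)\ \ \forall z\in Z\Big\}=\max_{g\in P_L}\ip\mu g,
\end{equation}
where
\[
P_L:=\{g:Z\to[0,1]\ :\ g(e)\le1\text{ for all }e\in\I_L\}.
\]
The restriction $g\ge0$ loses nothing, because closure under subsets makes the positive part of a dual feasible vector feasible. We call a feasible $w$ a \emph{plan} and an element of $P_L$ a \emph{potential}.

We use two known constructions. First, an interaction $e$ of size $k>L$ can be \emph{split} into all of its subsets of size $L$, each with weight $w(e)/\binom{k-1}{L-1}$. This preserves the constraints and multiplies the cost of $e$ by $k/L$. For any optimal untruncated plan $w$, we obtain the estimate of \cite[Proposition 3.1]{GJKW24}:
\begin{equation}\label{eq:split}
R_K-R_L\le\sum_{|e|>L}\Big(\frac{|e|}L-1\Big)w(e).
\end{equation}

Second, every $h\in P_K$ gives a classifier \cite{FMS18,Dai23}. Let $u_i(x)$ be the largest value of $h$ among the points of class $i$ within distance $\eps$ of $x$, or zero if there are none. The maximizing points form a valid interaction, so $\sum_iu_i(x)\le1$. Assigning the remaining probability to class $1$ defines a classifier $f^h$ with
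\begin{equation}\label{eq:classifier}
R(f^h)\le1-\ip\mu h.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Extrapolating from orders two and three}
For $g:Z\to[0,1]$ and $0<t<\frac12$, define the rounded vector
\begin{equation}\label{eq:round}
g_t(z):=\begin{cases}0&\text{if }g(z)\le t,\\ \frac12&\text{if }t<g(z)<1-t,\\ 1&\text{if }g(z)\ge1-t.\end{cases}
\end{equation}
Vectors with values in $\{0,\frac12,1\}$ are called \emph{half-integral}.

\begin{theorem}\label{thm:main}
Let $\mu$ be any Borel probability measure on $\X\times\Y$.
\begin{enumerate}
\item For all $3\le L\le N\le K$,
\begin{equation}\label{eq:main}
\frac{R_N-R_2}{\frac12-\frac1N}\ \le\ \frac{R_L-R_2}{\frac12-\frac1L}.
\end{equation}
Consequently,
\begin{equation}\label{eq:error}
0\le R^*-R_L\ \le\ \frac{\frac1L-\frac1K}{\frac12-\frac1L}\,(R_L-R_2)\ \le\ 6\Big(\frac1L-\frac1K\Big)(R_3-R_2).
\end{equation}
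In particular $R_3\le R^*\le3R_3-2R_2$, and $R_2=R_3$ implies $R_2=R^*$.

\item Suppose that $\mu$ has finite support and that $g\in P_3$ satisfies $\ip\mu g\ge V_3-\delta$. Then $g_t\in P_K$ for every $t\in[\frac13,\frac12)$, and for at least one such $t$,
\[
R(f^{g_t})\le1-\ip\mu{g_t}\le3R_3-2R_2+3\delta.
\]

\item Let $3\le L\le K$, and let $\rho$ be any number with
\[
0\le\rho-R_L\le\frac{\frac1L-\frac1K}{\frac12-\frac1L}\,(R_L-R_2).
\]
Then some finitely supported $K$-class distribution on the real line has the same values of $R_2$ and $R_L$ as $\mu$, and has optimal risk $\rho$.
\end{enumerate}
\end{theorem}

Thus (i) describes exactly what $R_2$ and $R_L$ reveal about $R^*$. The classifier in (ii) takes values in $\{0,\frac12,1\}$, so at each input it either predicts one label or tosses a fair coin between two. The best $t$ is found by sorting the values of $g$.

\begin{remark}[Certifying computations]
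If plans at levels two and three are within $\delta$ of optimal and give lower bounds $\widehat R_2$ and $\widehat R_3$, then
\[
\widehat R_3\le R^*\le3\widehat R_3-2\widehat R_2+3\delta.
\]
The algorithms of \cite{GJKW24} therefore give two-sided bounds at no further cost. For ten classes, \eqref{eq:error} reads $R^*-R_3\le1.4\,(R_3-R_2)$. Wherever the two linear programming curves of \cite[Section 4.1]{GJKW24} are close, both are provably close to the untruncated value for the same sample.
\end{remark}

\begin{remark}[Choosing the level]
To guarantee an error of at most $\delta$, it suffices to take the least $L\ge3$ with $6(\frac1L-\frac1K)(R_3-R_2)\le\delta$. This level is at most $\max\{3,\lceil6(R_3-R_2)/\delta\rceil\}$, whatever $K$ and $d$ are. No smaller level $L\geq 3$ is safe on the basis of $R_2$ and $R_3$ alone. Indeed, the extreme example in the proof of (iii) for level three makes both upper bounds in \eqref{eq:error} equalities at all levels simultaneously.
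\end{remark}

\subsection{The core of a data set}
In this subsection $\mu$ has finite support. We now locate the points that are responsible for the truncation error.

\begin{definition}
The \emph{core} $C\subseteq Z$ is the set of points $z$ such that $g(z)=\frac12$ for every optimal potential $g\in P_2$.
\end{definition}

This is the set studied in \cite{PQ77} for the graph of valid pairs. Part (i) below is the Nemhauser--Trotter reduction \cite{NT75}, applied to the truncated problems in place of the independent set problem.

\begin{theorem}\label{thm:core}
From the weights and the list of valid pairs, one can compute in polynomial time a partition $Z=Z_0\cup C\cup Z_1$, where $C$ is the core, with the following properties.
\begin{enumerate}
\item For all $2\le L\le K$ we have $R_L(\mu)=\mu(Z_0)+R_L(\mu|_C)$. Moreover $R_2(\mu|_C)=\mu(C)/2$.
\item $R_2=R^*$ if and only if $C$ contains no valid triple.
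\item Some optimal untruncated plan $w^*$ satisfies
\[
R^*-R_2=\sum_{|e|\ge3}\Big(\frac{|e|}2-1\Big)w^*(e),
\qquad
\sum_{|e|\ge3}|e|\,w^*(e)\le6(R_3-R_2).
\]
\end{enumerate}
\end{theorem}

By (iii), the estimate \eqref{eq:split} is an identity at $L=2$ for a suitable optimal attack. The mass of data that this attack places in interactions of order three or more is also bounded by the first two truncations. For finite data, the proofs of Theorem \ref{thm:main}(i)--(ii) and Theorem \ref{thm:core} use no geometry beyond closure under subsets. They apply equally to attack sets other than balls.

For Euclidean attacks, the core also gives an upper bound that involves pairs only.

\begin{proposition}\label{prop:euclid}
For the Euclidean norm and $2\le L\le K$,
\[
R^*-R_L\ \le\ \frac2L\,R_2\bigg(\mu|_C,\ \eps\sqrt{\frac{L+1}{2L}}\bigg),
\]
where $C$, $R^*$ and $R_L$ refer to the budget $\eps$.
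\end{proposition}

\subsection{Higher truncation levels}
It is natural to expect that $R_L=R_{L+1}$ implies $R_L=R^*$ for every $L$. This is false. After an arbitrarily long plateau, the risk can still rise by the full amount that Theorem \ref{thm:main} permits.

\begin{theorem}\label{thm:plateau}
Let $3\le M<N\le K$ and $1\le p\le\infty$. There are a dimension $d$ and a finite data set in $(\R^d,\|\cdot\|_p)$ such that
\[
R_2=\frac12,\qquad R_3=\dots=R_M=\frac{3M-3}{5M-4},\qquad R_N=R^*=R_M+\frac{1-M/N}{5M-4}.
\]
For this data set, \eqref{eq:main} is an equality with $L=M$.
\end{theorem}

The example in the introduction is the case $M=4$, $N=K=10$.

\begin{corollary}\label{cor:patterns}
A set $J\subseteq\{2,\dots,K\}$ equals $\{L:R_L>R_{L-1}\}$ for some finite data set if and only if $J=\emptyset$, $J=\{2\}$, or $J\supseteq\{2,3\}$.
\end{corollary}

One might still hope for a test that inspects the data or the truncated optimizers, rather than just the values. The next theorem rules this out unless $\mathrm P=\mathrm{NP}$. The input consists of rational features, weights and budget, and both $K$ and $d$ are part of the input.

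\begin{theorem}\label{thm:complexity}
Let the norm be $\ell^2$ or $\ell^\infty$.
\begin{enumerate}
\item Whether $R_2=R^*$ can be decided in polynomial time. For every fixed $M\ge3$, the error $R^*-R_2$ can be approximated within a factor $M/(M-2)$ in polynomial time.
\item For every fixed $L\ge3$, deciding whether $R_L=R^*$ is coNP-complete. It is NP-hard even to distinguish the case $R_3=R^*$ from the case $R_{K-1}<R^*$.
\end{enumerate}
\end{theorem}

So for $L\ge3$, the error $R^*-R_L$ cannot be approximated within any finite factor in polynomial time unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{coNP}$, exactness at these levels does not always have a short certificate either.

\section{Nearly orthogonal classes and Gaussian mixtures}\label{sec:orth}

Truncation is trivially exact when no higher order interactions exist. Theorem \ref{thm:core} shows that much less is needed, since such interactions may be abundant as long as none lies inside the core. We now exhibit this behavior in a high-dimensional model. Points of small norm conflict with so many others that the pairwise problem already gives up on them, and their further interactions cost nothing.

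In this section the norm is Euclidean, and $K$ and $\eps$ are fixed. Consider a sequence of finitely supported distributions $\mu^k$, in dimensions that may vary, and a continuous distribution function $F$. We assume that, as $k\to\infty$:
\begin{enumerate}[label=(O\arabic*),leftmargin=3em]
\item the maximum of $|\ip x{x'}|$ over support points with different labels tends to zero;
\item $\sup_s\big|K\mu^k_i(\|x\|^2\le s)-F(s)\big|\to0$ for each class $i$.
\end{enumerate}
Nothing else is assumed about the geometry within a class. Define
\[
\Phi(s):=\frac{F(s)+F(4\eps^2-s)}2,\qquad
\Phi_-:=\min_{[0,\,3\eps^2/2]}\Phi,\qquad
\Phi_+:=\min_{[3\eps^2/2,\,2\eps^2]}\Phi.
\]

\begin{theorem}\label{thm:orth}
Under \textup{(O1)} and \textup{(O2)}, $R_2(\mu^k)\to\min\{\Phi_-,\Phi_+\}$. Moreover:
\begin{enumerate}
\item If $\Phi_+<\Phi_-$, then $R_2(\mu^k)=R^*(\mu^k)$ for all sufficiently large $k$.
\item If $\Phi_-<\Phi_+$, then $\displaystyle\liminf_k\big(R_3(\mu^k)-R_2(\mu^k)\big)\ge\frac{K-2}{3K}(\Phi_+-\Phi_-)>0$.
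\end{enumerate}
\end{theorem}

The limit of $R_2$ has the form of Makarov's bound for a sum with prescribed marginals \cite{Mak82}. The equality in (i) is exact. Yet all points of norm at most $\eps$ lie in one ball, so asymptotically a fraction at least $F(\eps^2)^K$ of the $K$-tuples with distinct labels are valid, when tuples are counted with their product weights.

\begin{corollary}\label{cor:gauss}
Fix an integer $r\ge3$ and numbers $\sigma>0$ and $m,\tau\ge0$. Let class $i$ have law
\[
N\Big(m_i,\ \sigma^2Q_i+\frac{\tau^2}dI_d\Big),
\]
where $\|m_i\|=m$, each $Q_i$ is an orthogonal projection of rank $r$, and the $K$ means and the $K$ ranges are all mutually orthogonal. Let $\mu$ be the empirical measure of $n$ independent samples per class, where $n\to\infty$ and $\log^2n=o(d)$. Put $\beta:=m^2+\tau^2$, and let $\eps_*$ be the unique solution with $\eps_*>\sqrt{2\beta/3}$ of
\[
\eps_*^2=(r-2)\,\sigma^2\log\frac{5\eps_*^2-2\beta}{3\eps_*^2-2\beta}.
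\]
If $\eps<\eps_*$, then $R_2=R^*$ with probability tending to one. If $\eps>\eps_*$, there is $c>0$ such that $R_3-R_2\ge c$ with probability tending to one.
\end{corollary}

For example, if $\beta=0$, then $\eps_*^2=(r-2)\sigma^2\log(5/3)$. In this case there are $\Theta(n^K)$ valid interactions at every positive budget, and below $\eps_*$ all those of order three or more can be discarded with no error.

\section{Conclusion and future works}\label{sec:conclusion}

Comparing the truncations of orders two and three is a rigorous way to estimate the optimal adversarial risk. The comparison gives a sharp interval for $R^*$, a classifier whose risk lies in $[R_3,3R_3-2R_2]$, and a rule for choosing a higher level when one is needed. Agreement between later levels alone does not certify exactness.

Several questions remain. We have determined all attainable triples $(R_2,R_L,R^*)$ and all patterns of stalling, but not all attainable sequences $(R_2,\dots,R_K)$. The dimension in Theorem \ref{thm:plateau} grows with $M$ and $N$, and we do not know whether stopping rules hold at all levels on the real line. Finally, the rounding argument uses the $0$-$1$ loss and a hard budget. It does not cover the general losses of \cite{GG25} or the penalized attacks of \cite{Pen25}.

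\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}
We begin with finite support. The first lemma is the standard proof of half-integrality.

\begin{lemma}\label{lem:round}
If $g\in P_2$, then $g_t\in P_2$ for all $t\in(0,\frac12)$, and $g=2\int_0^{1/2}g_t\,dt$. Consequently, for $0<s<\frac12$,
\begin{equation}\label{eq:markov}
\frac1{\frac12-s}\int_s^{1/2}\big(V_2-\ip\mu{g_t}\big)\,dt\ \le\ \frac{V_2-\ip\mu g}{1-2s}.
\end{equation}
If $g$ is optimal in $P_2$, so is $g_t$ for almost every $t$.
\end{lemma}

\begin{proof}
If $\{z,z'\}$ is a valid pair and $g_t(z)=1$, then $g(z')\le1-g(z)\le t$, so $g_t(z')=0$. Hence $g_t\in P_2$. Since $2g_t=\one_{\{g>t\}}+\one_{\{g\ge1-t\}}$, we have
\[
2\int_0^{1/2}g_t\,dt=\min\{g,\tfrac12\}+(g-\tfrac12)_+=g.
\]
Thus $t\mapsto V_2-\ip\mu{g_t}$ is nonnegative, and its integral over $(0,\frac12)$ is $\frac12(V_2-\ip\mu g)$. The remaining claims follow.
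\end{proof}

The next lemma shows that discarding the small thresholds raises the level at which a potential is feasible. The resulting map is similar in spirit to the dual feasible functions of bin packing \cite{FS01}.

\begin{lemma}\label{lem:lift}
Let $3\le L<N\le K$, let $g\in P_L$, and set $s:=\frac{N-L}{L(N-2)}$. Then
\[
h:=\frac1{\frac12-s}\int_s^{1/2}g_t\,dt=\min\Big\{1,\frac{(g-s)_+}{1-2s}\Big\}
\]
belongs to $P_N$.
\end{lemma}

\begin{proof}
The formula for $h$ follows by integrating \eqref{eq:round}. The number $s$ lies in $(0,\frac1L)$ and satisfies
\begin{equation}\label{eq:s}
\frac1L-s=\frac{1-2s}N,\qquad\text{equivalently}\qquad1-2s=\frac{\frac12-\frac1L}{\frac12-\frac1N}.
\end{equation}
Let $e\in\I_N$, let $e':=\{z\in e:g(z)>s\}$, and put $j:=|e'|$. If $j\le1$, then $h(e)\le1$. Otherwise we use
\[
h(e)\le\frac{g(e')-js}{1-2s}.
\]
If $2\le j\le L$, then $g(e')\le1$, and the right side is at most $1$. If $j>L$, averaging the constraints over the subsets of $e'$ of size $L$ gives $g(e')\le j/L$. By \eqref{eq:s}, the right side is then at most $j/N\le1$.
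\end{proof}

We pass to general distributions by approximation.

\begin{lemma}\label{lem:approx}
For every Borel probability measure $\mu$ there are finitely supported probability measures $\mu^k$ such that $V_L(\mu^k,\eps+\frac1k)\to V_L(\mu,\eps)$ for all $L$.
\end{lemma}

\begin{proof}
Choose Borel maps $T_k:\X\to\X$ with finite range such that $\|T_kx-x\|\le\frac1k$ whenever $\|x\|\le k$. Put $\mu^k_i:=(T_k)_\#\mu_i$. Then $\mu_i^k\to\mu_i$ weakly.

Take $\{\pi_A\}$ feasible in \eqref{eq:MOT} for $(\mu,\eps)$. The tuples with some coordinate of norm greater than $k$ have total mass at most $\mu(\|x\|>k)$. Break these tuples into singletons, and then apply $T_k$ to every coordinate of every tuple. The result is feasible for $(\mu^k,\eps+\frac1k)$, and the cost has grown by at most $K\mu(\|x\|>k)$. Hence $\limsup_kV_L(\mu^k,\eps+\frac1k)\le V_L(\mu,\eps)$.

Conversely, let $\{\pi_A^k\}$ be optimal for $(\mu^k,\eps+\frac1k)$. The marginals of $\pi^k_A$ are dominated by the tight families $(\mu_i^k)_k$. Along a subsequence realizing the lower limit of the values, we may therefore assume that $\pi_A^k\to\pi_A$ weakly for each $A$. Masses and marginal constraints pass to the limit. Since $\rad$ is continuous, $\pi_A$ is concentrated on $\{\rad\le\eps\}$. This gives the reverse inequality.
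\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) By Lemma \ref{lem:approx} we may assume finite support, and we may assume $L<N$. Let $g\in P_L$ be optimal, and let $s$ and $h$ be as in Lemma \ref{lem:lift}. Since $h\in P_N$, inequality \eqref{eq:markov} gives
\[
R_N-R_2=V_2-V_N\le V_2-\ip\mu h\le\frac{V_2-V_L}{1-2s}=\frac{R_L-R_2}{1-2s}.
\]
By \eqref{eq:s}, this is \eqref{eq:main}. The first upper bound in \eqref{eq:error} is a rearrangement of \eqref{eq:main} for the levels $(L,K)$. The second follows from \eqref{eq:main} for the levels $(3,L)$.

(ii) Let $t\in[\frac13,\frac12)$. Since $g\in P_3$, the support $\{g>t\}$ of $g_t$ contains no valid triple. Every valid interaction therefore meets this support in at most two points. As $g_t\in P_2$, it follows that $g_t\in P_K$. By \eqref{eq:markov} with $s=\frac13$, some such $t$ satisfies
\[
V_2-\ip\mu{g_t}\le3(V_2-\ip\mu g)\le3(R_3-R_2+\delta).
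\]
Add $R_2=1-V_2$ to both sides and apply \eqref{eq:classifier}.

(iii) Put $q:=(R_L-R_2)/(\frac12-\frac1L)$. We claim that
\begin{equation}\label{eq:range}
0\le q\le2R_2\le1.
\end{equation}
By Lemma \ref{lem:approx} it suffices to check this for finite support. The constant $\frac12$ lies in $P_2$, so $R_2\le\frac12$. Take a half-integral optimal $g\in P_2$ and let $G:=\{g=\frac12\}$. Then $R_2\ge\mu(G)/2$. Lowering $g$ to $\frac1L$ on $G$ gives an element of $P_L$, because an interaction containing a point with $g=1$ has $g=0$ at all its other points. Hence $R_L-R_2\le(\frac12-\frac1L)\mu(G)$, which proves \eqref{eq:range}.

A \emph{$k$-cluster} consists of $k$ equally weighted points with the same feature and distinct labels. A $k$-cluster of mass $a$ has $V_j=a/\min\{j,k\}$, as the constant potential and the uniform plan show. Values add over clusters more than $2\eps$ apart. Place on the line four such clusters, of sizes $1,2,L,K$ and masses
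\[
1-2R_2,\qquad2R_2-q,\qquad(1-\theta)q,\qquad\theta q,
\]
where $\theta\in[0,1]$. This distribution has the prescribed values of $R_2$ and $R_L$. Its optimal risk is $R_L+\theta q(\frac1L-\frac1K)$, which covers the required interval as $\theta$ varies.
\end{proof}

\subsection{Analysis of the core}

\begin{proof}[Proof of Theorem \ref{thm:core}]
For each $z$, minimize and maximize $g(z)$ over the optimal face of $P_2$. These linear programs determine $C$, and for each $z\notin C$ they give an optimizer $g^z$ with $g^z(z)\ne\frac12$. We combine them one at a time. If the current optimizer $g$ has $g(z)=\frac12$ with $z\notin C$, replace it by $(1-\theta)g+\theta g^z$ with $\theta>0$. Each coordinate that already differs from $\frac12$ becomes $\frac12$ for at most one value of $\theta$. Some $\theta\in\{1/|Z|,2/|Z|,\dots,1\}$ avoids all these values. In polynomial time we obtain an optimizer $g$ with $\{g=\frac12\}=C$.

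Set $Z_0:=\{g<\frac12\}$ and $Z_1:=\{g>\frac12\}$. For all $t$ sufficiently close to $\frac12$, we have $g_t=g^*:=\one_{Z_1}+\frac12\one_C$. By Lemma \ref{lem:round}, $g^*$ is optimal in $P_2$.

(i) Let $w$ be an optimal plan at level two. By complementary slackness, it uses only interactions with $g^*(e)=1$. These are singletons in $Z_1$, pairs joining $Z_1$ to $Z_0$, and pairs inside $C$. Thus $w=w^{\rm out}+w^{\rm in}$, where $w^{\rm out}$ is a plan for $\mu|_{Z_0\cup Z_1}$ of cost $\mu(Z_1)$, and $w^{\rm in}$ is a plan for $\mu|_C$ that uses only pairs. The plan $w^{\rm in}$ and the constant potential $\frac12$ give $V_2(\mu|_C)=\mu(C)/2$. Adding $w^{\rm out}$ to an optimal plan for the core gives
\[
V_L(\mu)\le\mu(Z_1)+V_L(\mu|_C).
\]
For the reverse inequality, extend an optimal level $L$ potential on $C$ by $1$ on $Z_1$ and $0$ on $Z_0$. Since $g^*\in P_2$, a valid interaction that contains a point of $Z_1$ has all its other points in $Z_0$. The extension therefore lies in $P_L$. This proves equality, which is (i).

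(ii) If $C$ contains no valid triple, then $R_K(\mu|_C)=R_2(\mu|_C)$, and (i) gives $R^*=R_2$. Conversely, if $R^*=R_2$, an optimizer in $P_K$ is also optimal in $P_2$. It equals $\frac12$ on $C$, so $C$ contains no valid triple.

(iii) We first show that singletons are unnecessary in the core. Consider the minimization in \eqref{eq:LP} for $\mu|_C$ at level $K$, with singletons forbidden. It is feasible because of $w^{\rm in}$. Let $V'\ge V_K(\mu|_C)$ be its value. By duality, $V'=\ip{\mu|_C}u$ for some $u:C\to\R$ with $u(e)\le1$ for all valid $e\subseteq C$ of size at least two.

Put $\bar u:=\min\{1,u_+\}$. If $u$ is positive at no more than one point of a valid interaction $e$, then $\bar u(e)\le1$. Otherwise, the constraint for the subset on which $u$ is positive gives the same conclusion. So $\bar u$ is a level $K$ potential on $C$. Next, $\bar u(e)\ge u(e)$ for every valid pair $e$. This is clear if $u\le1$ at both points, and otherwise $\bar u(e)\ge1\ge u(e)$. Summing against $w^{\rm in}$ gives
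\[
V_K(\mu|_C)\ge\ip{\mu|_C}{\bar u}\ge\ip{\mu|_C}u=V'.
\]

Hence the core has an optimal untruncated plan $w'$ with no singletons. By (i), $w^*:=w^{\rm out}+w'$ is optimal for $\mu$. Since $\mu(C)=\sum_e|e|w'(e)$,
\[
R^*-R_2=\frac{\mu(C)}2-\sum_ew'(e)=\sum_{|e|\ge3}\Big(\frac{|e|}2-1\Big)w^*(e).
\]
Finally, let $a:=\sum_{|e|\ge3}|e|w^*(e)$. Splitting the large interactions of $w'$ into triples gives
\[
V_3(\mu|_C)\le\frac{\mu(C)-a}2+\frac a3=V_2(\mu|_C)-\frac a6.
\]
By (i), this says $a\le6(R_3-R_2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:euclid}]
Put $\eps':=\eps\sqrt{(L+1)/(2L)}$. By \eqref{eq:variance}, among any $L+1$ points in a ball of radius $\eps$, some two are within distance $2\eps'$. From a valid interaction $e$ with $|e|>L$, we can therefore remove such pairs until at most $L$ points remain. This produces at least $(|e|-L)/2$ disjoint pairs that are valid at budget $\eps'$.

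Apply this to each interaction in an optimal untruncated plan $w$ for $\mu|_C$, and treat all unpaired points as singletons. The result is a level two plan at budget $\eps'$, so
\[
R_2(\mu|_C,\eps')\ge\sum_{|e|>L}\frac{|e|-L}2\,w(e)\ge\frac L2\,(R^*-R_L).
\]
The last step uses \eqref{eq:split} for $\mu|_C$ and Theorem \ref{thm:core}(i).
\end{proof}

\subsection{Analysis of higher truncation levels}
Both negative results use one construction. It adapts the familiar device of writing a long sum as a chain of three-term relations. The chain lets level three imitate an interaction of order $M$, so that true interactions of order at most $M$ bring no further gain.

\begin{lemma}\label{lem:gadget}
Let $M\ge3$ and $1\le p\le\infty$. Let $B$ be a finite nonempty set of labeled points with distinct features in $(\R^d,\|\cdot\|_p)$, and let $\omega$ be the largest size of a valid interaction in $B$. There is an explicit measure $\nu$ with integer weights and total mass $(5M-4)|B|$, in an $\ell^p$ space of dimension at most $d+2M|B|$, such that for $3\le L\le K$,
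\begin{align}
V_L(\nu)&=(2M-1)|B|&&\text{if }\min\{L,\omega\}\le M,\label{eq:flat}\\
V_L(\nu)&\le(2M-1)|B|-(\min\{L,\omega\}-M)&&\text{if }\min\{L,\omega\}>M.\label{eq:drop}
\end{align}
Every valid interaction of $\nu$ has size at most $\max\{3,\omega\}$. If $B$ is itself valid and $|B|\ge2$, then $V_2(\nu)=\|\nu\|/2$.
\end{lemma}

\begin{proof}
\textbf{Step 1: locations.} For each $v=(x_v,y_v)\in B$, introduce \emph{sites} $s_{v,1},\dots,s_{v,2M-1}$. Declare $s_{v,j}$ adjacent to $s_{v,j+1}$, and declare $s_{v,j}$ adjacent to $x_v$ when $j$ is odd. We embed everything so that the valid interactions inside $B$ are unchanged, and so that a site is within distance $2\eps$ of another location exactly when the two are adjacent.

For $p<\infty$, add new coordinates with unit vectors $u_{v,1},\dots,u_{v,M}$ for each $v$, and set
\[
s_{v,2k-1}:=x_v+2\eps u_{v,k},\qquad s_{v,2k}:=x_v+2\eps(u_{v,k}+u_{v,k+1}).
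\]
Adjacent locations are at distance $2\eps$. A site and another location not adjacent to it differ by $2\eps$ in a new coordinate and also differ in some other coordinate. Their distance therefore exceeds $2\eps$. Validity inside $B$ is unchanged, because deleting coordinates does not increase the norm.

For $p=\infty$, a finite set has radius at most $\eps$ exactly when its diameter is at most $2\eps$. Declare two points of $B$ adjacent if their original distance is at most $2\eps$. Use one coordinate for each location, and give location $a$ the value $0$, $2\eps$ or $4\eps$ in coordinate $b$ according as $a=b$, $a$ is adjacent to $b$, or neither. Adjacent locations are then at distance $2\eps$, and all other pairs are at distance $4\eps$.

\textbf{Step 2: data.} Give each $v\in B$ weight $M$. Fix $v$ and drop it from the subscripts. For $1\le j\le2M-2$, add two points of weight one: $b_j$ at the site $s_j$ with label $y_v+1$, and $a_j$ at the site $s_{j+1}$ with label $y_v+2$. Labels are taken modulo $K$. This defines $\nu$. For $1\le j\le2M-1$, put
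\[
E_j:=\begin{cases}\{v,a_{j-1},b_j\}&\text{if $j$ is odd},\\ \{a_{j-1},b_j\}&\text{if $j$ is even},\end{cases}
\]
omitting the nonexistent points $a_0$ and $b_{2M-1}$. The sets $E_j$ and the pairs $\{a_j,b_j\}$ are valid, since each has distinct labels and occupies one location or two adjacent ones.

No two neighbors of a site are adjacent. A valid interaction containing a new point thus occupies at most two locations. If it contains $v$, it is a subset of some $E_j$. Otherwise it lies in two consecutive sites, hence in $\{a_{j-1},a_j,b_j,b_{j+1}\}$ for some $j$. As its labels are distinct, it is then a singleton or a pair $\{a_i,b_l\}$ with $i\le l$. This proves the claim about sizes.

\textbf{Step 3: the plateau.} The sets $E_1,\dots,E_{2M-1}$ cover $v$ exactly $M$ times and each new point once. Giving them weight one, for every $v$, defines a level three plan of cost $(2M-1)|B|$. Define
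\[
g(v):=\frac1M,\qquad g(a_j):=\frac{\lceil j/2\rceil}M,\qquad g(b_j):=1-\frac{\lceil j/2\rceil}M.
\]
These formulas assign zero to the two omitted points, and they give $g(E_j)=1$ for all $j$. Hence $\ip\nu g=(2M-1)|B|$. Also $g(a_i)+g(b_l)\le1$ for $i\le l$. By Step 2, the only constraints that $g$ can violate are those of valid sets $e\subseteq B$ with $|e|>M$. So $g\in P_L$ when $\min\{L,\omega\}\le M$, which proves \eqref{eq:flat}.

\textbf{Step 4: the drop.} Suppose $k:=\min\{L,\omega\}>M$, and choose a valid $e\subseteq B$ of size $k$. For each $v\in e$, replace its $2M-1$ sets $E_j$ by its $2M-2$ pairs $\{a_j,b_j\}$. Then give $e$ weight $M$. This is a plan at level $L$, and the cost has decreased by $k-M$. This proves \eqref{eq:drop}.

Finally, if $B$ is valid, use all pairs $\{a_j,b_j\}$ with weight one and all pairs in $B$ with weight $M/(|B|-1)$. This plan has cost $\|\nu\|/2$, which matches the constant potential $\frac12$.
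\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plateau}]
Apply Lemma \ref{lem:gadget} to $N$ points with distinct features and distinct labels in a ball of radius $\eps$, and normalize $\nu$. We obtain $R_2=\frac12$, the stated value of $R_3=\dots=R_M$, and
\[
R^*=R_N\ge R_M+\frac{1-M/N}{5M-4}.
\]
Since $R_M-R_2=\frac M{5M-4}(\frac12-\frac1M)$, this inequality says that $R_N-R_2\ge\frac M{5M-4}(\frac12-\frac1N)$. The reverse inequality is \eqref{eq:main} with $L=M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:patterns}]
If $R_2=0$, there is no valid pair, so $J=\emptyset$. If $R_3=R_2$, then $J\subseteq\{2\}$ by Theorem \ref{thm:main}. This proves necessity. Clusters of sizes $1$, $2$ and $3$ realize $\emptyset$, $\{2\}$ and $\{2,3\}$. For $L\ge4$, Theorem \ref{thm:plateau} with $M=L-1$ and $N=L$ realizes $\{2,3,L\}$. A mixture of such data sets, placed far apart in a common Euclidean space, realizes the union of their patterns.
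\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
Validity of a given set can be tested in polynomial time. For $\ell^\infty$ one checks the diameter. For $\ell^2$ the squared radius is the value of the convex quadratic program
\[
\min_{c,\,t}\big\{\|c\|^2+t\ :\ t\ge\|x_i\|^2-2\ip c{x_i}\text{ for all }i\big\},
\]
which can be solved exactly in polynomial time \cite{KTK80}. Hence $R_L$ is computable in polynomial time for each fixed $L$.

(i) The first claim follows from Theorem \ref{thm:core}(ii). For the second, compute $R^*$ directly if $K\le M$. Otherwise \eqref{eq:main} gives $R_M-R_2\le R^*-R_2\le\frac M{M-2}(R_M-R_2)$.

(ii) A basic optimal untruncated plan uses at most $|Z|$ interactions. If $R^*>R_L$, the list of these interactions is a certificate: one checks their validity, solves the linear program restricted to them, and compares its value with $V_L$. So the problem belongs to coNP.

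For hardness, let $G$ be a graph on $n$ vertices, partitioned into $K$ nonempty independent sets. Deciding whether $G$ has a clique of size $K$ is NP-complete, by the usual reduction from satisfiability \cite{Kar72}. By adding universal vertices as new parts, we may assume $K>L$. We construct a set $B$ with one point for each vertex, labeled by its part, such that $\omega=K$ exactly when $G$ has a clique of size $K$.

For $\ell^\infty$, apply the embedding from Step 1 of Lemma \ref{lem:gadget} to $G$, with $\eps=1$. For $\ell^2$, let $x_v$ be the indicator vector of the edges at $v$, extended by $n-\deg v$ private coordinates equal to one. Then $\|x_u-x_v\|^2$ is $2n-2$ for adjacent vertices and $2n$ for other pairs. Put $\rho:=(n-1)(K-1)/K$. By \eqref{eq:variance}, a set of $K$ of these points has squared radius $\rho$ if it is a clique, and at least $\rho+2/K^2$ otherwise. Choose a rational $\eps$ of polynomial bit length with $\rho\le\eps^2<\rho+2/K^2$.

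Now apply Lemma \ref{lem:gadget} with $M=K-1$ and normalize. The construction takes polynomial time. If $G$ has no clique of size $K$, then \eqref{eq:flat} gives $R_3=R_L=R^*$. If it has one, then \eqref{eq:flat} and \eqref{eq:drop} give $R_L=R_{K-1}<R^*$.
\end{proof}

\subsection{Analysis of nearly orthogonal classes}

\begin{proof}[Proof of Theorem \ref{thm:orth}]
We drop the index $k$. Put $T:=4\eps^2$ and $S(z):=\|x\|^2$ for $z=(x,y)$. Let $\eta\to0$ be twice the maximum in (O1). The squared distance between points $z,z'$ with different labels is then within $\eta$ of $S(z)+S(z')$. Let $\Phi_*:=\min\{\Phi_-,\Phi_+\}$. Since $\Phi(T-s)=\Phi(s)$, this is the minimum of $\Phi$ on $[0,T]$.

\textbf{Step 1: upper bound.} Fix $s\in[0,T/2]$. Let $h=0$ on $\{S\le s+\eta\}$, let $h=1$ on $\{S>T-s+\eta\}$, and let $h=\frac12$ elsewhere. If $h(z)=1$ and $h(z')>0$, then $S(z)+S(z')>T+2\eta$, so the two points do not form a valid pair. Thus $h\in P_2$, and (O2) gives $1-\ip\mu h\to\Phi(s)$. Hence $\limsup R_2\le\Phi_*$.

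\textbf{Step 2: lower bound.} Let $h\in P_2$ be any half-integral potential. Let $a_i$ and $b_i$ be the least values of $S$ over the points of class $i$ with $h>0$ and with $h=1$, respectively. Replace either value by $T$ if it exceeds $T$ or if the set is empty. Then
\[
0\le a_i\le b_i\le T,\qquad a_i+b_j\ge T-\eta\quad\text{for }i\ne j.
\]
The last inequality is trivial if one of the two values is $T$. Otherwise it holds because the two minimizing points cannot form a valid pair. By (O2),
\[
1-\ip\mu h=\frac{\mu(h=0)+\mu(h<1)}2\ge\frac1{2K}\sum_i\big(F(a_i)+F(b_i)\big)-o(1).
\]
All error terms here and below are uniform in $h$, since $F$ is uniformly continuous.

Order the classes so that $a_1\le\dots\le a_K$. For the first two classes use $b_2\ge T-a_1-\eta$ and $b_1\ge T-a_2-\eta$. For $j\ge3$, use $b_j\ge T-a_1-\eta\ge T-a_j-\eta$ if $a_j\le T/2$, and use $b_j\ge a_j>T/2$ otherwise. We obtain
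\begin{equation}\label{eq:lower}
1-\ip\mu h\ge\frac1K\Big(\Phi(a_1)+\Phi(a_2)+\sum_{j\ge3}\Phi\big(\min\{a_j,T/2\}\big)\Big)-o(1).
\end{equation}
Each of the $K$ terms is at least $\Phi_*$. Taking $h$ optimal, as Lemma \ref{lem:round} permits, proves that $R_2\to\Phi_*$.

\textbf{Step 3: proof of (i).} Suppose $\Phi_+<\Phi_-$. By continuity there is $c>0$ with $\Phi\ge\Phi_*+c$ on $[0,\frac32\eps^2+c]$. For an optimal half-integral $h\in P_2$, inequality \eqref{eq:lower} gives $\Phi(a_1)\le\Phi_*+o(1)$. For large $k$ we thus have $a_1>\frac32\eps^2+c$ and $\eta<c$. Any two points of $\{h>0\}$ with different labels then have squared distance greater than $3\eps^2$. By \eqref{eq:variance}, the set $\{h>0\}$ contains no valid triple. Therefore $h\in P_K$ and $R^*=R_2$.

\textbf{Step 4: proof of (ii).} Suppose $\Phi_-<\Phi_+$. By Theorem \ref{thm:main}(ii), there is a half-integral $h\in P_K$ with $1-\ip\mu h\le R_2+3(R_3-R_2)$. We claim that $a_3\ge\frac32\eps^2-\eta$ for this $h$. If not, there are three points in $\{h>0\}$ with distinct labels whose features $x_1,x_2,x_3$ have squared norms at most $a_3$. Their centroid $\bar x$ satisfies
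\[
\|x_1-\bar x\|^2=\tfrac19\|2x_1-x_2-x_3\|^2\le\tfrac19(6a_3+5\eta)<\eps^2,
\]
and likewise for $x_2$ and $x_3$. The three points form a valid triple on which $h$ sums to at least $\frac32$, a contradiction. Now \eqref{eq:lower} gives
\[
R_2+3(R_3-R_2)\ge\frac{2\Phi_-+(K-2)\Phi_+}K-o(1).
\]
Since $R_2\to\Phi_-$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Write a sample of class $i$ as $x=u+\xi$, with independent $u\sim N(m_i,\sigma^2Q_i)$ and $\xi\sim N(0,\tau^2I_d/d)$. The vectors $u$ from different classes are orthogonal, and $\|u\|^2$ has the law of $m^2+\sigma^2\chi^2_r$. By Gaussian tail bounds and a union bound, with probability tending to one, all samples satisfy $\|u\|=O(\sqrt{\log n})$ and
\[
\big|\|\xi\|^2-\tau^2\big|+|\ip u\xi|+|\ip u{\xi'}|+|\ip\xi{\xi'}|=O\big(\log n/\sqrt d\big),
\]
where the prime denotes any other sample. Together with the Glivenko--Cantelli theorem, this shows that the errors in (O1) and (O2) are bounded by a deterministic sequence tending to zero, on events whose probability tends to one. Here $F$ is the distribution function of $\beta+\sigma^2\chi_r^2$. Theorem \ref{thm:orth} applies to every sequence of data sets chosen from these events, so it remains to compare $\Phi_-$ and $\Phi_+$.

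The right side of the equation for $\eps_*$ is positive and nonincreasing on $(\sqrt{2\beta/3},\infty)$. It is constant if $\beta=0$, and it diverges at the left endpoint if $\beta>0$. Hence $\eps_*$ exists and is unique.

Put $b:=2\eps^2-\beta$. If $b<0$, then with probability tending to one there is no valid pair, and $R_2=R^*=0$. If $b=0$, then $\Phi_+=0<\Phi_-$. In both cases $\eps<\eps_*$, as required.

Suppose $b>0$, and set $\varphi(t):=\Phi(2\eps^2-t)$ for $0\le t\le2\eps^2$. Then $\Phi_+$ and $\Phi_-$ are the minima of $\varphi$ to the left and to the right of $\eps^2/2$, respectively. We have
\[
2\varphi'(t)=F'(2\eps^2+t)-F'(2\eps^2-t).
\]
This is positive for $t\ge b$. For $0<t<b$, the formula for the $\chi^2_r$ density shows that it has the sign of
\[
\psi(t):=(r-2)\sigma^2\log\frac{b+t}{b-t}-2t.
\]
The function $\psi$ is strictly convex on $[0,b)$, vanishes at $0$, and diverges at $b$. So $\varphi$ first strictly decreases, on a possibly empty interval, and then strictly increases. It follows that $\Phi_+<\Phi_-$ if $\varphi'(\eps^2/2)>0$, and $\Phi_-<\Phi_+$ if $\varphi'(\eps^2/2)<0$. If $3\eps^2\le2\beta$, then $\eps^2/2\ge b$ and the derivative is positive. Otherwise it has the sign of
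\[
\psi(\eps^2/2)=(r-2)\sigma^2\log\frac{5\eps^2-2\beta}{3\eps^2-2\beta}-\eps^2,
\]
which is positive for $\eps<\eps_*$ and negative for $\eps>\eps_*$.
\end{proof}

\end{document}
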